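\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[english]{babel}
\usepackage[comma]{natbib}

\newtheorem{prop}{Proposition}[section]
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}

\title{Finite-sample variance bounds for order sampling, with a characterization of the shapes having a bounded design effect}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Order sampling selects the units with the $n$ smallest values of independent ranking variables. Assuming only that these variables have densities, we prove that a jackknife with a finite population correction, which uses one additional unit, is conservative for every statistic of the sample and every sample size. When the ranking distributions differ only by scale, we show that the worst-case design effect of the Narain-Horvitz-Thompson estimator, relative to multinomial sampling, lies between $K/4$ and $K$, where $K$ is an explicit function of their common shape. This gives a necessary and sufficient condition for a bounded design effect. We have $K=1$ for sequential Poisson (priority) sampling, which is therefore never less efficient than multinomial sampling, although it may violate the Sen-Yates-Grundy conditions. Among generalized Pareto shapes, the comparison extends to all exponential moments if and only if the shape lies between those of Pareto sampling and sequential Poisson sampling.
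\end{abstract}

\section{Introduction} \label{sec:1}

\noindent Samples of fixed size with unequal probabilities are often drawn by sorting. Each unit $k$ of a finite population $U$ independently receives a random ranking variable $X_k$, and the units with the $n$ smallest values form the sample $S$. This is order sampling \citep{ros:1997a}. It includes sequential Poisson sampling \citep{ohl:1998}, known in computer science as priority sampling \citep{duf:2007}, as well as successive sampling and Pareto sampling \citep{ros:1997b}. \\

\noindent \citet{cha:2014} obtains the mean square consistency of the Narain-Horvitz-Thompson estimator $\hat{t}_{y\pi}$ \citep{nar:1951,hor:1952} from any of three properties of the design: a relaxed form of the Sen-Yates-Grundy conditions; a variance no larger than under multinomial sampling (his condition H4c); or a martingale algorithm that affects a bounded number of units at each step. These properties are hard to check for order sampling. The Sen-Yates-Grundy conditions may fail \citep{ale:1989}, and the natural martingale affects all the undecided units at once. The usual variance formulas rest on asymptotic approximations \citep{ros:1997a}. Pareto sampling is an exception, since its strong Rayleigh property \citep{bra:2012} gives access to exact inequalities. \\

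\noindent In this note, we show that the natural martingale can be controlled for any ranking distributions with densities. This leads to three results, none of which is asymptotic. First, a jackknife with a finite population correction, computed from $n+1$ units, is conservative for every statistic of $S$ (Proposition \ref{prop:jack}). Second, suppose that $X_k$ has distribution function $F(\lambda_k x)$, and let $\Delta(F)$ be the supremum over all populations, sample sizes and variables of interest of the ratio of $V(\hat{t}_{y\pi})$ to the multinomial variance. We prove in Proposition \ref{prop:deff} that
\begin{equation} \label{main}
 \frac{K(F)}{4} \leq \Delta(F) \leq K(F), \qquad
 K(F)=\sup_x \frac{xF'(x)}{F(x)} \times \sup_x \frac{F(x)\{1-F(x)\}}{xF'(x)},
\end{equation}
where both are essential suprema over $\{0<F<1\}$ and may be infinite. The three designs named above have $K(F)=1$, so that sequential Poisson sampling, in particular, satisfies H4c. Third, we determine the generalized Pareto shapes for which the comparison with multinomial sampling extends to all exponential moments (Proposition \ref{prop:iff}). They form an interval whose endpoints are Pareto sampling and sequential Poisson sampling.

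\section{Finite population framework} \label{sec:2}

\noindent Let $U=\{1,\ldots,N\}$ and $1 \leq n \leq N-1$. Throughout, the $X_k$ are independent and positive, with absolutely continuous distribution functions $F_k$. The hazard rate $h_k=F_k'/(1-F_k)$ is defined where $F_k<1$. The ordered values are $X_{(1)}<\cdots<X_{(N)}$, with $X_{(0)}=0$ and $X_{(N+1)}=\infty$, and the sample is $S=\{k;~X_k \leq X_{(n)}\}$. We write $A+j$ for $A \cup \{j\}$ and $A-j$ for $A \setminus \{j\}$. A statistic is any real function $f(S)$ of the set $S$. It may involve any fixed characteristics of the units, but not the realized values of the $X_k$. \\

\noindent The inclusion probabilities are $\pi_k=P(k \in S)$. When they are positive, the total $t_y=\sum_{k \in U} y_k$ is estimated by $\hat{t}_{y\pi}=\sum_{k \in S} y_k/\pi_k$. Our benchmark is the Hansen-Hurwitz estimator $\hat{t}_{yHH}$ based on $n$ independent draws with probabilities $\pi_k/n$, for which
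\begin{equation} \label{vmult}
 V(\hat{t}_{yHH}) = \sum_{k \in U} \pi_k \left(\frac{y_k}{\pi_k}-\frac{t_y}{n}\right)^2 \leq \sum_{k \in U} \frac{y_k^2}{\pi_k}.
\end{equation}

\noindent The design has shape $F$ if $X_k=Z_k/\lambda_k$, where the $\lambda_k$ are positive constants and the $Z_k$ have the common distribution function $F$. Its worst-case design effect is
\begin{equation*}
 \Delta(F)=\sup \frac{V(\hat{t}_{y\pi})}{V(\hat{t}_{yHH})},
\end{equation*}
where the supremum is over all $N$, $n$, $(\lambda_k)$ and $(y_k)$ for which the ratio is defined. The generalized Pareto shapes are
\begin{equation} \label{gpd}
 F(x)=1-(1-\gamma x)_+^{1/\gamma}, \qquad \gamma \in \mathbb{R},
\end{equation}
with $F(x)=1-e^{-x}$ for $\gamma=0$. The values $\gamma=1$, $0$ and $-1$ give sequential Poisson, successive and Pareto sampling, respectively. \\

\noindent With any shape, every $\pi \in (0,1)^N$ with sum $n$ is attained by some choice of the $\lambda_k$. We recall the standard convexity argument. The function
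\begin{equation*}
 \Psi(\theta)=E\Big\{\max_{|s|=n} \sum_{k \in s} (\theta_k-\log Z_k)-\max_{|s|=n} \sum_{k \in s} (-\log Z_k)\Big\}
\end{equation*}
is convex and differentiable, and its gradient is the vector of inclusion probabilities for $\lambda_k=e^{\theta_k}$. If $\theta$ is not constant, then $\Psi(u\theta)/u \to \max_{|s|=n} \sum_{k \in s} \theta_k>\pi^{\top}\theta$ as $u \to \infty$. Hence $\Psi(\theta)-\pi^{\top}\theta$ has a minimum on $\{\sum_k \theta_k=0\}$. At this point $\nabla \Psi-\pi$ is a constant vector with zero sum, so that $\nabla \Psi=\pi$.

\section{A martingale bound for any order sampling design} \label{sec:3}

\noindent We treat the variance and the entropy together. Let $\Phi(x)=x^2$ or $\Phi(x)=x\log x$, the statistic $f$ being positive in the second case. We write
\begin{eqnarray*}
 \Ent(W) & = & E\Phi(W)-\Phi(EW), \\
 D(a,b) & = & \Phi(a)-\Phi(b)-\Phi'(b)(a-b), \\
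 J(\phi;a,b) & = & \phi\Phi(a)+(1-\phi)\Phi(b)-\Phi\{\phi a+(1-\phi)b\}.
\end{eqnarray*}
The function $D$ equals $(a-b)^2$ or $a\log(a/b)-a+b$. In both cases it is non-negative and jointly convex. \\

\noindent The idea is to stop the selection one unit before the end. Let $\tau=X_{(n-1)}$, and let $T=\{k;~X_k \leq \tau\}$ be the set of the first $n-1$ units. Given $T$ and $(X_k)_{k \in T}$, the other ranking variables are independent and conditioned to exceed $\tau$. The sample is then $T+j$ with probability
\begin{equation} \label{pj}
 p_j=\int_{\tau}^{\infty} h_j(x)G(x)\,dx, \qquad G(x)=\prod_{k \notin T} \frac{1-F_k(x)}{1-F_k(\tau)},
\end{equation}
where integrals against $G$ are restricted to $\{G>0\}$. With $\bar{f}=\sum_{j \notin T} p_j f(T+j)$, we have
\begin{equation} \label{split}
 \Ent\{f(S)\}=\Ent(\bar{f})+E\sum_{j \notin T} p_j D\{f(T+j),\bar{f}\}.
\end{equation}
We now bound $\Ent(\bar{f})$. It is zero if $n=1$, so we take $n \geq 2$. \\

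\noindent For $|A| \leq n$, let $G_A(t)=\prod_{k \notin A}\{1-F_k(t)\}$. When $G_A(t)>0$, let $m_A(t)$ be the mean value of $f$ when $A$ is completed by the first $n-|A|$ units outside $A$, given that $X_k>t$ for all $k \notin A$. If $|A|<n$, conditioning on the first of these units gives
\begin{equation*}
 G_A(t)m_A(t)=\sum_{j \notin A} \int_t^{\infty} F_j'(x)G_{A+j}(x)m_{A+j}(x)\,dx.
\end{equation*}
Thus $m_A$ is locally absolutely continuous on $\{G_A>0\}$, and almost everywhere
\begin{equation} \label{backward}
 m_A'(t)=-\sum_{j \notin A} h_j(t)\{m_{A+j}(t)-m_A(t)\}.
\end{equation}
With $A(t)=\{k;~X_k \leq t\}$, the martingale $m_{A(t)}(t)$ runs from $Ef(S)$ at time $0$ to $\bar{f}$ at time $\tau$. The difference $\Phi(\bar{f})-\Phi\{Ef(S)\}$ is therefore the sum of the jumps of $\Phi\{m_{A(t)}(t)\}$ on $[0,\tau]$ and of the integral of its derivative, which is given by (\ref{backward}). \\

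\noindent Let $A_j(t)$, $T_j$ and $\tau_j$ be defined as $A(t)$, $T$ and $\tau$, with the same $n$, but in the population $U-j$. They are independent of $X_j$. Unit $j$ causes a jump if and only if $X_j<\tau_j$. It contributes to the derivative at time $t$ if and only if $X_j>t$ and $t<\tau_j$. We take expectations and use $h_j(1-F_j)=F_j'$. All the terms are integrable because $\Phi$ and $\Phi'$ are bounded on $[\min f,\max f]$, and we obtain
\begin{equation} \label{exact}
 \Ent(\bar{f})=\sum_{j \in U} \int_0^{\infty} F_j'(t)\,E\Big[1(t<\tau_j)\,D\big\{m_{A_j(t)+j}(t),m_{A_j(t)}(t)\big\}\Big]dt.
\end{equation}

\noindent Fix $j$, and define
\begin{equation*}
 a=f(T_j+j), \qquad b=m_{T_j}(\tau_j), \qquad \rho=1-F_j(\tau_j), \qquad B(v)=a+\frac{\rho}{v}(b-a),
\end{equation*}
with $b=a$ if $\rho=0$. None of these depends on $X_j$. The event $\{t<\tau_j\}$ is the union of the events $\{A_j(t)=A\}$ with $|A| \leq n-2$. For such an event of positive probability, and if $F_j(t)<1$, we have
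\begin{equation} \label{two}
 m_{A+j}(t)=E\{a \mid A_j(t)=A\}, \qquad m_A(t)=E\big[B\{1-F_j(t)\} \mid A_j(t)=A\big].
\end{equation}
The first identity is the definition of $m_{A+j}$. For the second, note that $m_A(t)=E\{f(S) \mid A_j(t)=A,X_j>t\}$. If $X_j<\tau_j$, then $f(S)=a$. The remaining event $\{A_j(t)=A,X_j>\tau_j\}$ is determined by $T$ and $(X_k)_{k \in T}$, so that $f(S)$ may be replaced on it by $\bar{f}$, which equals $b$. Given $X_j>t$ and the other ranking variables, $X_j>\tau_j$ has probability $\rho/\{1-F_j(t)\}$. This proves (\ref{two}). \\

\noindent By (\ref{two}), Jensen's inequality and the change of variable $v=1-F_j(t)$, the term $j$ in (\ref{exact}) is at most $E\int_{\rho}^1 D\{a,B(v)\}dv$. Since $vB'(v)=a-B(v)$, the integrand is the derivative of $v[\Phi(a)-\Phi\{B(v)\}]$, and
\begin{equation*}
 \int_{\rho}^1 D\{a,B(v)\}\,dv=J(1-\rho;a,b).
\end{equation*}
This vanishes if $\rho=0$. Otherwise, we may multiply it by $1(X_j>\tau_j)/\rho$ without changing its expectation. Now $X_j>\tau_j$ means that $j \notin T$, in which case $T_j=T$, $\tau_j=\tau$ and $b=\bar{f}$. Summing over $j$ and using (\ref{split}), we obtain the following result.

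\begin{prop} \label{prop:mart}
For $j \notin T$, let $\phi_j=F_j(\tau)$. For any ranking distributions with densities and any statistic $f$,
\begin{equation} \label{entbound}
 \Ent\{f(S)\} \leq E\sum_{j \notin T}\left[p_jD\{f(T+j),\bar{f}\}+\frac{J\{\phi_j;f(T+j),\bar{f}\}}{1-\phi_j}\right].
\end{equation}
In particular, for $\Phi(x)=x^2$,
\begin{equation} \label{varbound}
 V\{f(S)\} \leq E\sum_{j \notin T}(p_j+\phi_j)\{f(T+j)-\bar{f}\}^2.
\end{equation}
\end{prop}

\noindent The bound (\ref{varbound}) involves units outside the sample, but it becomes observable when time is reversed. Indeed, $U \setminus S$ is an order sample of size $N-n$ for the ranking variables $1/X_k$. For this design, the units outside $T$ are those of $S^+=\{k;~X_k \leq X_{(n+1)}\}$. With $\tau^+=X_{(n+2)}$, the quantity $\phi_j$ becomes $1-F_j(\tau^+)$, and $p_j$ becomes the conditional probability that $j$ is ranked last in $S^+$, namely
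\begin{equation*}
 w_j=\int_0^{\tau^+} \frac{F_j'(x)}{F_j(\tau^+)} \prod_{k \in S^+-j} \frac{F_k(x)}{F_k(\tau^+)}\,dx.
\end{equation*}
Applying (\ref{varbound}) to $U \setminus S$ thus gives Proposition \ref{prop:jack}.

\begin{prop} \label{prop:jack}
Let $f^+=\sum_{j \in S^+} w_jf(S^+-j)$ and
\begin{equation} \label{jack}
 \hat{V}=\sum_{j \in S^+}\{1-F_j(\tau^+)+w_j\}\{f(S^+-j)-f^+\}^2.
\end{equation}
For any ranking distributions with densities, any $1 \leq n \leq N-1$ and any statistic $f$, we have $E(\hat{V}) \geq V\{f(S)\}$.
\end{prop}

\noindent The estimator $\hat{V}$ requires that one additional unit be surveyed. It uses no inclusion probabilities, and $f$ need not be linear or smooth. Under sequential Poisson sampling, $w_j=1/(n+1)$ whenever $\lambda_k\tau^+ \leq 1$ for all $k \in S^+$. For $f(S)=\sum_{k \in S} a_k$, the squared term in (\ref{jack}) is $(a_j-\sum_{k \in S^+} w_ka_k)^2$, so that $\hat{V}$ is a finite-sample counterpart of the asymptotic variance formula of \citet{ros:1997a}. We do not give a general upper bound on its bias. The bias is zero if $N=n+1$. If the $F_k$ are equal and $f$ is linear and non-constant, then $E\{F_j(\tau^+)\}=(n+2)/(N+1)$ leads to the relative bias $(N-n-1)/\{(n+1)(N+1)\}$, which is less than $1/(n+1)$. \\

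\noindent The upward bias of the jackknife was proved by \citet{efr:1981} for independent observations, and by \citet{blo:2001} for simple random sampling. The use of a martingale representation together with the joint convexity of $D$ is borrowed from the work of \citet{wu:2000} on Poisson processes. The additional step here is to apply Jensen's inequality at time $\tau$, after averaging over the last unit. Exact results are also known for the estimator $\sum_{k \in S} y_k/F_k(X_{(n+1)})$; see \citet{sze:2006}, \citet{duf:2007} and \citet{coh:2008}. That estimator has random weights, and is not a function of $S$ alone.

\section{Conditions for a bounded design effect} \label{sec:4}

\noindent To compare order sampling with multinomial sampling, we consider the following condition, which does not require a common shape.
\begin{itemize}
 \item[] A1. There exist constants $0<\alpha \leq \beta<\infty$ such that, for all $k \in U$ and almost all $x>0$,
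 \begin{equation*}
  \alpha F_k(x)\{1-F_k(x)\} \leq xF_k'(x) \leq \beta F_k(x).
 \end{equation*}
\end{itemize}
We write $K=\beta/\alpha$. Replacing each $X_k$ by $X_k^{\beta}$ does not change the design, so we may take $\beta=1$ and $\alpha=1/K$. Then $F_k(x)/x$ is non-increasing, and in particular $F_k(x)>0$ for $x>0$. \\

\noindent For $j \notin T$, let $r_j=\phi_j/(1-\phi_j)$, and let $R=\sum_{j \notin T} r_j$. For any non-negative function $\psi$, we have
\begin{equation} \label{transfer}
 E\sum_{j \notin T}(r_j+p_j)\psi(T,j) \leq E\sum_{j \in S}\psi(S-j,j).
\end{equation}
Indeed, $j \in S$ means either that $X_j<\tau_j$ or that $j$ is the last unit selected, and in both cases $S-j=T_j$. The second case contributes $E\{1(j \notin T)p_j\psi(T,j)\}$ to the right-hand side. The first contributes $E\{F_j(\tau_j)\psi(T_j,j)\}$, and the part of this expectation on $\{F_j(\tau_j)<1\}$ equals $E\{1(j \notin T)r_j\psi(T,j)\}$. \\

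\noindent To pass from (\ref{varbound}) to (\ref{transfer}), we show that the $p_j$ are nearly proportional to the $r_j$. We take $n \geq 2$, we fix $T$ and $\tau$, and we rescale time so that $\tau=1$. Unless otherwise indicated, sums over $j$ now run over $U \setminus T$. Let
\begin{equation*}
 \omega_j=1-(1-\phi_j)/K, \qquad \textrm{so that} \qquad \phi_j \leq \omega_j<1 \quad \textrm{and} \quad r_j(1-\omega_j)=\phi_j/K.
\end{equation*}
The next two inequalities hold for almost all $x \geq 1$ such that $G(x)>0$. The upper bound in (A1) gives $F_j(x) \leq x\phi_j$ and $F_j'(x) \leq \phi_j$. Hence $h_j(x)(1-x\phi_j) \leq \phi_j$, that is,
\begin{equation} \label{hup}
 h_j(x)/r_j-1 \leq (x-1)h_j(x).
\end{equation}
The lower bound in (A1) gives $F_j(x)/\{1-F_j(x)\} \geq r_jx^{1/K}$. Since $x^{1-1/K} \leq 1+(1-1/K)(x-1)$, we get
\begin{equation} \label{hlow}
 h_j(x) \geq \frac{F_j(x)}{Kx} \geq \frac{\phi_j/K}{\phi_jx+(1-\phi_j)x^{1-1/K}} \geq \frac{r_j(1-\omega_j)}{1+\omega_j(x-1)}.
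\end{equation}

\noindent For $L>1$, let $\langle\cdot\rangle_L$ denote the mean under the probability density $c_LG$ on $[1,L]$, where $c_L=1/\int_1^L G$. Since $G\sum_j h_j=-G'$, an integration by parts gives
\begin{equation*}
 \sum_j \langle(x-1)h_j\rangle_L=1-c_L(L-1)G(L) \leq 1.
\end{equation*}
As $L \to \infty$, $c_L$ decreases to some $c \geq 0$, and $\langle h_j\rangle_L \to cp_j$ by (\ref{pj}). Along a subsequence, each $\langle(x-1)h_j\rangle_L$ converges to some $e_j \geq 0$. We define
\begin{equation*}
 \varepsilon_j=1-cp_j/r_j \leq 1.
\end{equation*}
We multiply (\ref{hlow}) by $1+\omega_j(x-1)$, average it and (\ref{hup}), and pass to the limit. This yields
\begin{equation} \label{key}
 \sum_j e_j \leq 1, \qquad -e_j \leq \varepsilon_j, \qquad r_j\varepsilon_j \leq \omega_j(r_j+e_j).
\end{equation}
If $\varepsilon_j \geq 0$, then $r_j\varepsilon_j^2/\omega_j \leq r_j\varepsilon_j/\omega_j \leq r_j+e_j$. If $\varepsilon_j<0$, then $r_j/\omega_j \leq 1+r_j$ and $\varepsilon_j^2 \leq e_j \leq 1$ give the same bound. Therefore
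\begin{equation} \label{keysum}
 \sum_j r_j\varepsilon_j^2/\omega_j \leq 1+R.
\end{equation}

\noindent Let $d_j=f(T+j)-\bar{f}$. Since $\sum_j p_jd_j=0$, we have $\sum_j r_jd_j=\sum_j r_j\varepsilon_jd_j$. By the Cauchy-Schwarz inequality and (\ref{keysum}), $(\sum_j r_jd_j)^2 \leq (1+R)\sum_j r_j\omega_jd_j^2$. For any real number $g$, it follows that
\begin{eqnarray*}
 \sum_j (r_j+p_j)\{f(T+j)-g\}^2 & \geq & \sum_j (r_j+p_j)d_j^2-\frac{(\sum_j r_jd_j)^2}{1+R} \\
 & \geq & \sum_j \left(p_j+\frac{\phi_j}{K}\right)d_j^2 ~\geq~ \frac{1}{K}\sum_j (p_j+\phi_j)d_j^2.
\end{eqnarray*}
This also holds for $n=1$, where $r_j=\phi_j=0$. Together with (\ref{varbound}) and (\ref{transfer}), it proves (\ref{es}) below. We obtain (\ref{h4c}) by taking for both $f$ and $g$ the sum of the values $y_k/\pi_k-t_y/n$.

\begin{prop} \label{prop:upper}
Assume that (A1) holds. For any statistic $f$ and any function $g$ on the subsets of size $n-1$,
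\begin{equation} \label{es}
 V\{f(S)\} \leq K\,E\sum_{k \in S}\{f(S)-g(S-k)\}^2.
\end{equation}
In particular, for any variable of interest,
\begin{equation} \label{h4c}
 V(\hat{t}_{y\pi}) \leq K\,V(\hat{t}_{yHH}).
\end{equation}
\end{prop}

\noindent Consider a sequence of populations along which $K$ and $N^{-1}\sum_{k \in U} y_k^2$ are bounded, and $(N/n)\min_k \pi_k$ is bounded away from zero. As in \citet{cha:2014}, (\ref{vmult}) and (\ref{h4c}) give $E\{N^{-1}(\hat{t}_{y\pi}-t_y)\}^2=O(n^{-1})$, whatever the sampling fraction. \\

\noindent When $K=1$ and $n \geq 2$, the ordinary jackknife is also conservative, and no additional unit is needed. Let $\bar{g}=n^{-1}\sum_{k \in S} g(S-k)$, and center $g$ so that $E(\bar{g})=0$. Applying (\ref{es}) to $\bar{g}$ and $(1-1/n)g$, and rearranging, we get
\begin{equation*}
 V(\bar{g}) \leq \frac{n-1}{n}\,E\sum_{k \in S}\{g(S-k)-\bar{g}\}^2.
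\end{equation*}
For linear $g$, this says that the with-replacement variance estimator is conservative for $\sum_{k \in S} a_k$. The $a_k$ are arbitrary, so target probabilities may be used as weights in place of the exact $\pi_k$. \\

\noindent We now show that, for a given shape $F$, the factor $K$ has the right order. Let $x_1$ and $x_2$ be points of differentiability of $F$ such that $0<F(x_1)<1$ and $F'(x_2)>0$. Take $b_1>x_1F'(x_1)$ and $b_2=x_2F'(x_2)$, and let $\kappa_i=x_iF'(x_i)/b_i$, so that $0 \leq \kappa_1<\kappa_2=1$. The population consists of two groups, and group $i$ has $\lfloor m/b_i \rfloor$ units with $\lambda_k=x_i$. Let $C_i(t)$ count the units of group $i$ with $X_k \leq t$, and take $n=\lfloor EC_1(1)+EC_2(1) \rfloor$. \\

\noindent As $m \to \infty$, the variables $W_i=m^{-1/2}\{C_i(1)-EC_i(1)\}$ converge in law to independent centered normal variables, with variances $\sigma_i^2=F(x_i)\{1-F(x_i)\}/b_i$. We argue as for sample quantiles \citep{gho:1971}. For fixed $u$, the increment $C_i(1+um^{-1/2})-C_i(1)$ has mean $\kappa_ium^{1/2}+o(m^{1/2})$ and variance $O(m^{1/2})$. Hence
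\begin{equation*}
 m^{-1/2}\{C_i(1+um^{-1/2})-EC_i(1)\}=W_i+\kappa_iu+o_P(1),
\end{equation*}
and by monotonicity this holds uniformly on bounded intervals. Since $C_1+C_2$ is non-decreasing and equals $n$ at $X_{(n)}$, we get $m^{1/2}(X_{(n)}-1)=-(W_1+W_2)/(1+\kappa_1)+o_P(1)$. The number $n_2=C_2(X_{(n)})$ of sampled units in group 2 therefore satisfies
\begin{equation*}
 m^{-1/2}\{n_2-EC_2(1)\}=\frac{\kappa_1W_2-W_1}{1+\kappa_1}+o_P(1).
\end{equation*}
The variance is lower semi-continuous under convergence in law, so that $\liminf V(n_2)/m \geq \sigma_1^2/4$. By bounded convergence, $E(n_2)/m \to F(x_2)/b_2$. Take $y_k=\pi_k$ in group 2 and $y_k=0$ in group 1. Then $\hat{t}_{y\pi}=n_2$, and $V(\hat{t}_{yHH}) \leq E(n_2)$ by (\ref{vmult}). Thus
\begin{equation*}
 \Delta(F) \geq \frac{1}{4} \times \frac{F(x_1)\{1-F(x_1)\}}{b_1} \times \frac{x_2F'(x_2)}{F(x_2)}.
\end{equation*}
Letting $b_1$ decrease to $x_1F'(x_1)$ and optimizing over $x_1$ and $x_2$ gives $\Delta(F) \geq K(F)/4$, with $K(F)$ as in (\ref{main}). On the other hand, if $K(F)<\infty$, then (A1) holds with $\beta/\alpha=K(F)$ for all values of the $\lambda_k$, and (\ref{h4c}) applies.

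\begin{prop} \label{prop:deff}
For any absolutely continuous shape $F$,
\begin{equation*}
 K(F)/4 \leq \Delta(F) \leq K(F).
\end{equation*}
The worst-case design effect is therefore finite if and only if $F$ satisfies (A1). If $K(F)=1$, then $V(\hat{t}_{y\pi}) \leq V(\hat{t}_{yHH})$ for any population, any sample size and any variable of interest.
\end{prop}

\noindent For the shapes (\ref{gpd}), the hazard rate is $h(x)=1/(1-\gamma x)$. With $\ell=-\log\{1-F(x)\}$, we have $xh(x)=(e^{\gamma\ell}-1)/\gamma$, and (A1) reads
\begin{equation*}
 \alpha(1-e^{-\ell}) \leq (e^{\gamma\ell}-1)/\gamma \leq \beta(e^{\ell}-1) \qquad \textrm{for } \ell>0.
\end{equation*}
The middle term, read as $\ell$ for $\gamma=0$, increases with $\gamma$. Hence (A1) holds with $\alpha=\beta=1$ for $-1 \leq \gamma \leq 1$. Letting $\ell$ tend to $0$ and to $\infty$, we also find $K(F)=|\gamma|$ for $\gamma<-1$ and $K(F)=\infty$ for $\gamma>1$. Sequential Poisson sampling thus satisfies H4c, whereas any larger value of $\gamma$ gives an unbounded design effect. The log-normal shape also has an unbounded design effect, since $xF'(x)/F(x) \to \infty$ as $x \to 0$. \\

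\noindent The comparison with multinomial sampling is known for the Sampford design \citep{gab:1981}, Chao's method \citep{sen:1989} and conditional Poisson sampling \citep{qua:2008}. For Pareto sampling it follows from \citet{bra:2012}. All of these designs satisfy the Sen-Yates-Grundy conditions, and sequential Poisson sampling does not. To see this, take two units with $\lambda_k=1$ and $m$ units with $\lambda_k=\mu/m$, where $\mu=3n/2$. As $m \to \infty$, the ranking variables of the $m$ units converge to a Poisson process $\Gamma_1<\Gamma_2<\cdots$ of rate $\mu$. In the limit,
\begin{equation*}
 \pi_{12}=E\{\min(\Gamma_{n-1},1)^2\}, \qquad \pi_1=\pi_2=E\Big\{\min(\Gamma_{n-1},1)+\int_{\Gamma_{n-1}}^{\Gamma_n}(1-x)_+\,dx\Big\},
\end{equation*}
where $\pi_{12}$ is the joint inclusion probability of the first two units. Up to exponentially small terms in $n$, these equal $n(n-1)/\mu^2$ and $(n/\mu)(1-1/\mu)$. Hence $\pi_{12}/(\pi_1\pi_2)=1+1/(3n)+O(n^{-2})$, which exceeds $1$ for large $n$.

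\section{Comparison of exponential moments} \label{sec:5}

\noindent The entropy version of Proposition \ref{prop:mart} gives a stronger comparison, under the following condition.
\begin{itemize}
 \item[] A2. The assumption (A1) holds with $\alpha=\beta=1$, and the hazard rates $h_k$ are either all non-increasing or all non-decreasing.
\end{itemize}
We keep the notation of Section \ref{sec:4}, with $n \geq 2$, $\tau=1$ and now $\omega_j=\phi_j$. Let $\delta=\max(0,-\min_j \varepsilon_j)$, which is at most $1$ by (\ref{key}). We first show that
\begin{equation} \label{key2}
 \sum_j \varepsilon_j^2 \leq 1+(1-\delta)c.
\end{equation}
The last inequality in (\ref{key}) reads $(1+r_j)\varepsilon_j \leq r_j+e_j$, that is, $\varepsilon_j \leq e_j+cp_j$. If $\delta=0$, then $\sum_j \varepsilon_j^2 \leq \sum_j \varepsilon_j \leq 1+c$, as required. Let $\ell_j=\int_0^1 h_j=\log(1+r_j)$. If the hazard rates are non-increasing, then $h_j(x) \leq \ell_j \leq r_j$ for $x \geq 1$. This gives $cp_j \leq r_j$, so that $\delta=0$. \\

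\noindent It remains to treat non-decreasing hazard rates with $\delta>0$. Here $h_j(x) \geq \ell_j$ for $x \geq 1$, which has two consequences. First, $cp_j \geq \ell_j$, so that $\varepsilon_j \leq 1-\ell_j/(e^{\ell_j}-1) \leq \ell_j/2$. Second, the density $c_LG$ is at most $c_L$, so that $\langle x-1\rangle_L \geq 1/(2c_L)$ and $ce_j \geq \ell_j/2$. On the set $M=\{j;~\varepsilon_j>0\}$ we thus have $\varepsilon_j^2 \leq \varepsilon_j \leq ce_j$. A unit with $\varepsilon_j=-\delta$ lies outside $M$ and has $e_j \geq \delta$, so that $\sum_{j \in M} \varepsilon_j^2 \leq (1-\delta)c$. Outside $M$ we have $\varepsilon_j^2 \leq e_j$, and these terms add up to at most $1$. This proves (\ref{key2}). \\

\noindent Now let $z_j \geq 0$ be any numbers such that $\sum_j (1-\varepsilon_j)z_j=c$. Since $1+\varepsilon_j \geq 1-\delta$, we have $\sum_j (1-\varepsilon_j^2)z_j \geq (1-\delta)c$, and (\ref{key2}) gives
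\begin{equation} \label{key3}
 \sum_j \varepsilon_j^2(1+z_j) \leq 1+\sum_j z_j.
\end{equation}

\noindent Take $\Phi(x)=x\log x$ and $f>0$, and write $a_j=f(T+j)$. We claim that for any $g>0$,
\begin{equation} \label{local}
 \sum_j \big\{p_jD(a_j,\bar{f})+(1+r_j)J(\phi_j;a_j,\bar{f})\big\} \leq \sum_j (r_j+p_j)D(a_j,g).
\end{equation}
Let $u_j=r_j(a_j-\bar{f})$ and $u=\sum_j u_j$. The right-hand side is smallest when $g$ is the weighted mean $\bar{f}+u/(1+R)$. For this value, the right-hand side minus the left-hand side equals $\Xi(1)$, where
\begin{equation*}
 \Xi(s)=\sum_j (1+r_j)\Big\{\Phi\Big(\bar{f}+\frac{su_j}{1+r_j}\Big)-\Phi(\bar{f})\Big\}-(1+R)\Big\{\Phi\Big(\bar{f}+\frac{su}{1+R}\Big)-\Phi(\bar{f})\Big\}.
\end{equation*}
We have $\Xi(0)=\Xi'(0)=0$. For $s \in [0,1]$, let $z_j=r_j(1-s+sa_j/\bar{f}) \geq 0$. Then
\begin{equation*}
 \bar{f}\,\Xi''(s)=\sum_j \frac{u_j^2}{1+z_j}-\frac{u^2}{1+\sum_j z_j}.
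\end{equation*}
Since $(1-\varepsilon_j)r_j=cp_j$, we have $\sum_j (1-\varepsilon_j)z_j=c$ and $u=\sum_j \varepsilon_ju_j$. The Cauchy-Schwarz inequality and (\ref{key3}) give $\Xi''(s) \geq 0$, which proves (\ref{local}). For $n=1$, (\ref{local}) holds because $\Xi$ vanishes. Combining (\ref{entbound}), (\ref{local}) and (\ref{transfer}), we obtain for any positive functions $f$ and $g$
\begin{equation} \label{tensor}
 \Ent\{f(S)\} \leq E\sum_{k \in S} D\{f(S),g(S-k)\}.
\end{equation}

\noindent We conclude with a version of Herbst's argument \citep[see][Chapter 6]{bou:2013}. Let $\xi_k>0$ for $k \in U$, and let $\xi_k(s)=1+s(\xi_k-1)$ for $s \in [0,1]$. Take for both $f$ and $g$ the product of the values $\xi_k(s)$, and let $\Lambda(s)=\log Ef(S)$. Since
\begin{equation*}
 D\{f(S),g(S-k)\}=f(S)\{\log \xi_k(s)-s(\xi_k-1)/\xi_k(s)\},
\end{equation*}
inequality (\ref{tensor}) reduces to $s\Lambda'(s) \leq \Lambda(s)$. Hence $\Lambda(s)/s$ is non-increasing, and $\Lambda(1) \leq \Lambda'(0)=\sum_{k \in U} \pi_k(\xi_k-1)$. This proves (\ref{pgf}) below when $\sum_{k \in U} \pi_k\xi_k=n$. The general case follows by homogeneity and continuity.

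\begin{prop} \label{prop:exp}
Assume that (A2) holds. Then (\ref{tensor}) holds, and for any non-negative numbers $\xi_k$,
\begin{equation} \label{pgf}
 E\prod_{k \in S} \xi_k \leq \Big(\frac{1}{n}\sum_{k \in U} \pi_k\xi_k\Big)^n.
\end{equation}
Equivalently, $E\exp(s\,\hat{t}_{y\pi}) \leq E\exp(s\,\hat{t}_{yHH})$ for any variable of interest and any real $s$.
\end{prop}

\noindent Every tail bound derived from the Laplace transform under multinomial sampling therefore holds under (A2), with the same constants. For instance, if $d$ is the range of the values $y_k/\pi_k$, the inequalities of \citet{hoe:1963} and Bernstein give for $x>0$
\begin{equation*}
 P(|\hat{t}_{y\pi}-t_y| \geq x) \leq 2\exp\left[-\max\left\{\frac{2x^2}{nd^2},\frac{x^2}{2V(\hat{t}_{yHH})+2dx/3}\right\}\right].
\end{equation*}

\noindent The shapes (\ref{gpd}) satisfy (A2) for $-1 \leq \gamma \leq 1$, and (\ref{pgf}) does not extend beyond this interval. For $\gamma>1$, a second-order expansion of (\ref{pgf}) would give $\Delta(F) \leq 1$, whereas $\Delta(F)=\infty$. For $\gamma<-1$, let $a=1/|\gamma|<1$. Choose $b$ such that $a<b<\min(1,2a)$, and then $n$ such that $nb>(n+1)a$. Take $n+1$ large units with $\lambda_k=1$, and a set $A$ of $n$ small units with $\lambda_k=\eta$. Comparing all the ranking variables with $1/\eta$, we get
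\begin{equation*}
 P(S=A) \geq F(1)^n(1+|\gamma|/\eta)^{-(n+1)a},
\end{equation*}
and this lower bound is of order $\eta^{(n+1)a}$ as $\eta \to 0$. A small unit can be selected only if at least two large units are ranked after it. Hence, for $k \in A$,
\begin{equation*}
 \pi_k \leq \binom{n+1}{2}E\big\{(1+|\gamma|Z_k/\eta)^{-2a}\big\} \leq \binom{n+1}{2}\eta^bE(Z_k^{-b}).
\end{equation*}
The last expectation is finite because $b<1$ and $F' \leq 1$. With $\xi_k=1(k \in A)$, (\ref{pgf}) would give $P(S=A)=O(\eta^{nb})$, which is a contradiction.

\begin{prop} \label{prop:iff}
For order sampling with the shape (\ref{gpd}), inequality (\ref{pgf}) holds for all $N$, $n$, $(\lambda_k)$ and $(\xi_k)$ if and only if $-1 \leq \gamma \leq 1$.
\end{prop}

\noindent A sub-Gaussian inequality for successive sampling was obtained by \citet{ben:2018}. \citet{cha:2020} use martingale representations to treat conditionally negatively associated designs and Brewer's method. Inequality (\ref{tensor}) is due to \citet{cry:2021} when the generating polynomial of the design is strongly log-concave, or equivalently Lorentzian \citep{bra:2020}, and (\ref{pgf}) then follows directly from log-concavity. This covers Pareto sampling, so that the case $\gamma=-1$ is not new. \\

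\noindent Sequential Poisson sampling lies outside that theory. Take four units with $\lambda_k$ equal to $1,1,3,3$, a set $A$ of $m$ further units with $\lambda_k=1$, and $n=m+2$. For $k \neq l$ among the first four units, let $Y$ be the smaller ranking variable of the other two. The sample is $A \cup \{k,l\}$ with probability $P_{kl}=E\{Y^mF_k(Y)F_l(Y)\}$. Therefore
\begin{equation*}
 P_{12} \geq 4^{-m-4}, \qquad P_{34} \geq (2/3)^m/9, \qquad P_{13}=P_{14}=P_{23}=P_{24} \leq 3^{-m}.
\end{equation*}
For large $m$ we have $P_{12}P_{34}>4P_{13}^2$, so that the quadratic form $\sum_{k<l} P_{kl}\xi_k\xi_l$ is positive definite on the plane $\{\xi_1=\xi_2,~\xi_3=\xi_4\}$. This form is a partial derivative of the generating polynomial, and it would have at most one positive eigenvalue if that polynomial were Lorentzian.

\end{document}
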